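\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\ub{\underline\beta}
\def\uI{\underline I}
\def\bI{\bar I}

\begin{document}

\title{Trigger lockdowns, mobility decisions and aggregate uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an economic SIRD model with forward-looking agents, in which a lockdown starts when prevalence exceeds an announced trigger and ends at an exit level. We assume a low trigger, a strict lockdown, a regular demand for contacts and a cost of illness that does not depend on the regime. We take the limit of a large population, frequent decisions and a small fatality rate. If the lockdown lasts until elimination, all Nash equilibria converge in law to a single process, from every initial state with positive prevalence below the trigger. For a positive exit level the same holds when the initial share of susceptibles is below a bound that we identify.

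\smallskip
\noindent All risk is idiosyncratic, yet the limit is random on an open set of initial states, which is nonempty whenever the trigger can bind. Prevalence climbs to the trigger and stays there, and the lockdown arrives at a hazard rate that we compute. From these states, and close to the limit, the Mean Field Game has no deterministic equilibrium.

\smallskip
\noindent We show that the mechanism operates with parameters calibrated on COVID-19 in Italy, and we draw consequences for the design of lockdown rules.

\bigskip
\noindent\textit{Keywords}: mean field game, ESIRD, lockdown rule, aggregate uncertainty.

\noindent\textit{JEL Classification}: C62, C73, D84, E61, I18.
\end{abstract}

\maketitle

\section{Introduction}

We determine how a large population of forward-looking agents responds to a rule of the form ``lock down when prevalence exceeds $\bI$, reopen when it is back at $\uI$''. The setting is the ESIRD model of \citet{FFFG}, henceforth FFFG, where mobility generates both income and contagion.

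FFFG built that model to evaluate restrictions that depend on the state of the epidemic, and all their policy experiments use such a rule. \citet{BGU} compute equilibria of another epidemic game under rules of the same kind. This work looks for a deterministic path, on the premise that individual risks wash out in the aggregate \citep{JR}. However, the existence proof in FFFG requires costs that are continuous in the state, and a trigger is discontinuous.

We show that the premise can fail. An agent who expects a long free epidemic is likely to be infected sooner or later, and gains little from caution today. This is the fatalism of \citet{Kremer} and \citet{Auld}. An agent who expects a lockdown only has to stay healthy until it comes. If everybody expects the lockdown, caution may therefore keep prevalence below the trigger. If nobody expects it, prevalence crosses the trigger. Each forecast defeats itself.

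A finite population does have Nash equilibria, and our main result (Theorem~\ref{th:main}) identifies their limit. It concerns frequent decisions and a small fatality rate. It assumes a trigger of at most $1/(6R_0)$, a lockdown that pushes mobility to its floor and the reproduction number below one, a demand for contacts with nondecreasing elasticity, and the same cost of illness in both regimes. Susceptible agents may use asymmetric strategies that depend on the whole history of infections. If $\uI=0$, the limit is unique from every initial state below the trigger, and it takes one of three forms:
\begin{enumerate}
\item the epidemic passes without a lockdown;
\item the lockdown starts as soon as prevalence reaches $\bI$;
\item prevalence reaches $\bI$ and remains there, while the lockdown arrives at the hazard rate \eqref{eq:h}. With positive probability the epidemic recedes first.
\end{enumerate}
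If $\uI>0$ we prove convergence for initial shares of susceptibles below a bound $S_+$. For every exit level, the third form occurs on an open set of initial states, which is nonempty whenever the trigger can bind. On that set, close to the limit, the law of large numbers fails in every equilibrium and the Mean Field Game (MFG) has no equilibrium (Corollary~\ref{cor}).

\medskip

The paper contributes to three literatures. The first is economic epidemiology. Without triggers, \citet{EHT} prove existence in an SIR contact game. Uniqueness is proved by \citet{FKW} for a fixed cost of infection and by \citet{OR} for an SI game. \citet{MSZ} obtain multiple deterministic paths from complementarities in activity. Here the limit has a unique law but no predictable path. To our knowledge, neither non-existence nor a random limit has been established for lockdown rules.

The second is the convergence problem for MFGs. For diffusions with continuous coefficients, \citet{Lacker} shows that limits of closed-loop equilibria are weak, possibly random, equilibria. We adapt his notion, and his device of averaging changes of measure over the deviating player. The random limits in \citet{DFT} and \citet{CD} arise at symmetric initial conditions and are mixtures of deterministic equilibria. Ours arises on an open set, where there is no deterministic equilibrium to mix. The main work is to prove that the weak equilibrium is unique, without Lasry--Lions monotonicity. We use a decoupling field, in the manner of \citet{MPY}. Its boundary values at the trigger are suggested by the condition of \citet{BLN} for conservation laws.

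The third concerns interventions triggered by endogenous variables. Non-existence is known for market-based triggers in finance \citep{BGP,SW}, and \citet{SZ} restore existence in discontinuous games by making the tie-breaking rule endogenous. In \citet{CDET}, emissions driven by an exogenous aggregate noise can end exactly at the cap with positive probability. Our model has no aggregate noise. The tie lasts for an interval of time, and we derive the rate at which it is broken from the finite game.

\medskip

Section~\ref{sec:model} describes the model, Section~\ref{sec:agent} the agent's problem and Section~\ref{sec:limits} the scope of the assumptions. Section~\ref{sec:eq} states the main results. Section~\ref{sec:cal} turns to the Italian calibration, Section~\ref{sec:pol} to policy, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{The epidemiologic-economic model with a trigger rule}\label{sec:model}

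There are $N$ agents, where $N=\infty$ denotes a continuum, and dates are $t=0,\Delta,2\Delta,\dots$ Each agent has a health status $k\in\{S,I,R,D\}$, and all are alive at date $0$. We write $S_t$ and $I_t$ for the shares of susceptible and infected agents.

The regime $L_t$ is $0$ (free) or $1$ (lockdown). Fix $0\le\uI<\bI$. The regime starts at $0$, switches to $1$ whenever $I_t>\bI$, and switches back to $0$ whenever $I_t\le\uI$. Thus $\uI=0$ describes a lockdown that lasts until elimination.

\subsection{Utility and mobility}

A living agent chooses mobility for production and for consumption, $\vartheta=(\vartheta_p,\vartheta_c)\in[\underline\vartheta,1]^2$, with $0<\underline\vartheta<1$. As in FFFG, the flow utility of the dead is zero and that of the living in regime $j$ is $\ln Z_t+w_j(k,\vartheta)-M$, where
\[
w_j(k,\vartheta)=\ln(A_0^k+A_1^k\vartheta_p)+\ln(P_0+P_1\vartheta_c)-\gamma^j_p(k)\vartheta_p-\gamma^j_c(k)\vartheta_c .
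\]
The constants in $w_j$ are positive, and they are the same for $k=S$ and $k=R$. Aggregate activity $Z_t$ is a continuous positive function on $[0,1]^3$, evaluated at the total production mobility of the three living classes per head of population. Each period's utility has weight $\Delta$, and the discount factor is $1-\rho\Delta$, with $\rho>0$.

Infected and recovered agents cannot affect their own health. We let them play the maximizer $\vartheta^j(k)$ of $w_j(k,\cdot)$, as they do in the equilibria of FFFG.

\subsection{Epidemic dynamics and strategies}

In one period an infected agent recovers with probability $\pi_R\Delta$ and dies with probability $\pi_D\Delta$. We put $\pi=\pi_R+\pi_D$. A susceptible agent is infected with probability $\beta I_t\Delta$, where
\begin{equation}\label{eq:beta}
\beta=\beta_p\vartheta^j_p(I)\vartheta_p+\beta_c\vartheta^j_c(I)\vartheta_c,\qquad\beta_p,\beta_c>0 .
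\end{equation}
Transitions are conditionally independent across agents.

If $N<\infty$, a strategy assigns a lottery over $\vartheta$ to each history of the health statuses of all agents. An \emph{$\varepsilon$-equilibrium} is a profile from which no agent can gain more than $\varepsilon$ by deviating. Exact equilibria exist, because a discounted stochastic game with finitely many states, compact metric action sets and continuous data has a stationary equilibrium \citep{Fed}.

If $N=\infty$, an $\varepsilon$-equilibrium is a deterministic mobility plan for the susceptible that is $\varepsilon$-optimal against the aggregate path it generates. For $\varepsilon=0$ this is the MFG equilibrium of FFFG.

\section{The susceptible agent's optimization problem}\label{sec:agent}

In regime $j$ the rate \eqref{eq:beta} ranges over a compact interval $\mathcal B_j\subset(0,\infty)$. Let $c_j(\beta)$ be the least loss of utility, relative to $\max w_j(S,\cdot)$, at which $\beta$ can be attained. It is continuous and strictly convex. For $p\ge0$ put
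\[
H_j(p)=\min_{\beta\in\mathcal B_j}\{c_j(\beta)+\beta p\},\qquad b_j(p)=H_j'(p),\qquad H=H_0,\quad b=b_0 .
\]
If staying susceptible is worth $\xi$ more than being infected, the price of exposure is $p=I\xi$ and the agent chooses the rate $b_j(p)$. We call $b$ the \emph{demand for contacts}.

Let $\kappa=\max w_0(R,\cdot)-\max w_0(I,\cdot)$ be the flow cost of illness. We consider the limit
\begin{equation}\label{eq:lim}
N\to\infty,\qquad\Delta\to0,\qquad\pi_D\to0,\qquad-\pi_DM/\rho\to m\ge0,
\end{equation}
with $\pi$ and the other parameters fixed. No relation between the rates of convergence is required, and $N=\infty$ or $\pi_D=0$ is allowed. The constant $m$ lets death be rare and still costly. The present cost of an infection converges to
\[
K=\frac{\kappa+m}{\rho+\pi}.
\]
The following assumptions hold throughout, except in Proposition~\ref{pr:daily}.
\begin{itemize}
\item[(A1)] $\kappa>0$, and $\max w_1(R,\cdot)-\max w_1(I,\cdot)=\kappa$.
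\item[(A2)] On $[0,K\bI]$, $b$ is smooth, $b'<0$, and the elasticity $e(p)=-pb'(p)/b(p)$ is nondecreasing.
\item[(A3)] The lockdown is strict: $b_1\equiv\ub:=\min\mathcal B_1$, and $\ub<\min\{\pi,b(K\bI)\}$.
\item[(A4)] The trigger is low: $R_0\bI\le1/6$, where $R_0=b(0)/\pi$.
\end{itemize}

\section{The scope of the assumptions}\label{sec:limits}

Assumption (A2) holds if $A_0^S\ge A_1^S$, $P_0\ge P_1$, and optimal mobility is interior for $0<p<K\bI$. In that case $b$ is a sum of two terms $a[(\gamma+ap)^{-1}-r]$ with $r\ge1$. Interiority gives $(\gamma+ap)/\gamma\le(1+r)/r\le2$. Hence $-pb'(p)$ increases while $b$ decreases.

Assumption (A1) and the small fatality rate make $K$ independent of future policy, so that expectations act through the single number $\xi$. Assumption (A4) allows triggers up to about $5.8\%$ in the Italian calibration.

The floor $\underline\vartheta$ is not in FFFG. Together with the fact that strategies do not condition on the mobility of others, it prevents a single deviation from being detected. When deviations can be detected, punishments can sustain equilibria unrelated to the MFG \citep{DGG}.

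\section{Equilibrium: construction, uniqueness and convergence}\label{sec:eq}

\subsection{Random equilibria}

In the limit we leave open what happens when prevalence equals the trigger, and we allow agents to condition on any public information.

\begin{Definition}\label{def}
A random equilibrium from $(S_0,I_0)$ is an adapted c\`adl\`ag process $(S,I,L,\xi)$, on a filtered probability space satisfying the usual conditions, with $L_0=0$ and $0\le\xi\le K$, such that:
\begin{itemize}
\item[(i)] $S$ and $I$ are Lipschitz, with $\dot S=-\beta SI$ and $\dot I=(\beta S-\pi)I$ for $\beta=b_L(I\xi)$;
\item[(ii)] $X_t:=\xi_t-\int_0^t[H_{L_u}(I_u\xi_u)-\rho(K-\xi_u)]\,du$ is a martingale;
\item[(iii)] $I\le\bI$ when $L=0$, and $I\ge\uI$ when $L=1$; moreover $L$ jumps up only when $I=\bI$, and down only when $I=\uI$.
\end{itemize}
\end{Definition}

\subsection{The construction of the equilibrium}

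In the free regime and without uncertainty, (i) and (ii) read
\begin{equation}\label{eq:ode}
\dot S=-b(I\xi)SI,\qquad\dot I=(b(I\xi)S-\pi)I,\qquad\dot\xi=G(I,\xi):=H(I\xi)-\rho(K-\xi).
\end{equation}
We study this system for $S,I>0$, without imposing $S+I\le1$. A forward orbit is \emph{quiet} if $I\le\bI$ and $0\le\xi\le K$ forever.

Put $S_h=\pi/b(0)$ and $S_K=\pi/b(K\bI)$. For $s\in[S_h,S_K]$, let $\xi^*(s)$ be the value that holds prevalence still at the trigger:
\[
s\,b\big(\bI\xi^*(s)\big)=\pi .
\]
It increases from $0$ to $K$, and we set $\xi^*=K$ beyond $S_K$. Lemma~\ref{lem:quiet} shows that exactly one point with $I=\bI$ and $\dot I=0$ starts a quiet orbit. We denote its first coordinate by $S_-\in(S_h,S_K)$.

For $s<\pi/\ub$, let $(s_t,i_t)$ be the path from $(s,\bI)$ with constant transmission rate $\ub$, and let $T(s)\le\infty$ be the time it takes to reach $\uI$. The value of $\xi$ at the start of a lockdown will be
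\begin{equation}\label{eq:W}
W(s)=\frac1s\Big[K\int_0^{T(s)}\rho e^{-\rho t}s_t\,dt+e^{-\rho T(s)}s_{T(s)}\,U\big(s_{T(s)},\uI\big)\Big].
\end{equation}
Here $U$ is defined below, and the last term is absent if $\uI=0$. There is thus no circularity in setting
\[
(\bar S,B)=\big(\pi/\ub,\ \min\{\xi^*,W\}\big)\ \text{ if }\uI=0,\qquad(\bar S,B)=(S_K,\xi^*)\ \text{ if }\uI>0 .
\]
An orbit of \eqref{eq:ode} \emph{lands at} $s\in[S_-,\bar S)$ if it first reaches the trigger, from below, at the point $(s,\bI,B(s))$.

\begin{Proposition}\label{pr:U}
For every $(S,I)\in\Omega:=(0,\bar S)\times(0,\bI)$ there is exactly one value $\xi=U(S,I)\in[0,K]$ from which the orbit of \eqref{eq:ode} is quiet or lands. Moreover, $W$ is continuous and $W(S_-)>\xi^*(S_-)$.
\end{Proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Let $S_+>S_-$ be the first zero of $W-\xi^*$ in $(S_-,S_K)$, or $S_K$ if there is none. For $s\in[S_-,S_+)$ define
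\begin{equation}\label{eq:h}
h(s)=\frac{G(\bI,\xi^*(s))+\pi\bI\,\xi^{*\prime}(s)}{W(s)-\xi^*(s)} ,
\end{equation}
which is positive by Lemma~\ref{lem:land}. An initial state is \emph{admissible} if $S_0>0$, $0<I_0<\bI$, $S_0+I_0\le1$ and, when $\uI>0$, also $S_0<S_+$.

\begin{Definition}[The plateau process]\label{def:pl}
From an admissible state, $(S,I,L)$ evolves as follows.
\begin{enumerate}
\item In the free regime and below the trigger, it follows \eqref{eq:ode} with $\xi=U(S,I)$.
\item If it lands at $s\ge S_+$, a lockdown starts at once.
\item If it lands at $s<S_+$, then $I$ stays at $\bI$, $\dot S=-\pi\bI$, and a lockdown starts at the hazard rate $h(S)$. If $S$ reaches $S_-$ first, the process leaves along the quiet orbit.
\item In a lockdown the transmission rate is $\ub$, until $I=\uI$.
\end{enumerate}
\end{Definition}

Formula \eqref{eq:h} has a simple meaning. As susceptibles are depleted, less caution is needed to hold prevalence still, so $\xi$ must fall along the plateau. The agent's Bellman equation instead makes $\xi$ rise in expectation, at rate $G$. The chance of an upward jump from $\xi^*$ to $W$ makes up the difference.

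\subsection{Uniqueness and convergence}

\begin{Theorem}\label{th:uniq}
Assume (A1)--(A4). In every random equilibrium from an admissible state, $(S,I,L)$ has the law of the plateau process.
\end{Theorem}

\begin{Theorem}\label{th:main}
Assume (A1)--(A4). Take a sequence of games satisfying \eqref{eq:lim}, whose initial shares converge to an admissible state, and any $\varepsilon$-equilibria of these games with $\varepsilon\to0$. Then the linearly interpolated path $(S,I)$ and the successive switching dates of $L$ converge jointly in law to those of the plateau process. Paths carry the locally uniform topology, and dates lie in $[0,\infty]$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app} for both theorems.\end{proof}

Call an admissible state \emph{critical} if its orbit lands at some $s\in(S_-,S_+)$. The plateau process then has a lockdown with probability
\begin{equation}\label{eq:P}
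P=1-\exp\Big(-\frac1{\pi\bI}\int_{S_-}^sh(u)\,du\Big)\in(0,1).
\end{equation}

\begin{Corollary}\label{cor}
Assume (A1)--(A4). The critical states form a relatively open set, which is nonempty if $S_-+\bI<1$. Fix a critical state, a date $T$ later than the latest possible end of the first plateau, and $\eta>0$. There is $\varepsilon>0$ such that, whenever $\Delta$, $\pi_D$, $|m+\pi_DM/\rho|$ and the distance of the initial shares from that state are below $\varepsilon$:
\begin{itemize}
\item[(a)] the game with $N=\infty$ has no $\varepsilon$-equilibrium;
\item[(b)] for every finite $N>1/\varepsilon$ and in every $\varepsilon$-equilibrium, the probability that a lockdown starts before $T$ is within $\eta$ of $P$.
\end{itemize}
\end{Corollary}
\begin{proof}
The proof of Proposition~\ref{pr:U} shows that the states landing at some $s>S_-$ form an open set, on which $s$ is continuous. If $S_-+\bI<1$, a state just before a landing slightly to the right of $S_-$ is critical. If (a) or (b) failed for every $\varepsilon$, we would obtain a sequence contradicting Theorem~\ref{th:main}. For (a), note that a limit of deterministic paths is deterministic.
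\end{proof}

Since $S+I$ decreases, no state with $S+I\le1$ lands when $S_-+\bI\ge1$. The condition $S_-+\bI<1$ therefore says only that the trigger can bind.

\section{The Italian calibration}\label{sec:cal}

We use Table 1 of FFFG, where $\pi=0.07195$ and $\rho=0.000296$ per day, and one agent in $60$ million is initially infected. The cost of an infection implied by that table in a disease-free economy is about $11.9$.

\begin{Proposition}\label{pr:cal}
Take $\pi$, $\rho$, $\beta_p$, $\beta_c$, $w_0$ and the initial state from that table. Let $K=11.9$, $\underline\vartheta=0.01$, $\uI=0$ and $\bI\in[0.04,0.045]$. Choose lockdown costs that satisfy (A1) and push all mobility to $\underline\vartheta$. Then (A2)--(A4) hold and the initial state is critical.
\end{Proposition}

Non-existence does not depend on passing to the limit, nor on the lockdown being strict. The next statement concerns the daily model of FFFG itself, with its deaths, its function $Z$ and $\underline\vartheta=0$. The ordering of values that it assumes is the one imposed by their numerical procedure (their Appendix B).

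\begin{Proposition}\label{pr:daily}
In the calibrated model of FFFG, let all mobility costs rise permanently by $20\%$ on the first day on which $I_t>0.05$. Then there is no equilibrium, in the sense of their Definition 5.2, whose values satisfy $v(t,I)\le v(t,S)\le v(t,R)$ for all $t$.
\end{Proposition}
\begin{proof}See Appendix~\ref{app:num} for both propositions.\end{proof}

\section{Questioning the trigger rule}\label{sec:pol}

The plateau process has three implications at critical states.

First, the announcement caps prevalence even when no lockdown follows. No quiet orbit starts from a critical state, so a deterministic equilibrium without the rule must exceed $\bI$. With the rule, the peak is exactly $\bI$, and with probability $1-P$ no restriction is ever imposed.

Second, the severity of the lockdown changes its probability but leaves earlier behavior unchanged. Orbits that land in $(S_-,S_+)$ are determined by $\xi^*$ alone. Consider two rules with the same trigger, for both of which the initial state is critical. They give the same mobility and prevalence until the first lockdown, and they differ there only through $W$ in \eqref{eq:h}. A rule with a larger $W$ is used less often.

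Third, no threat is severe enough to go unused. Since $W\le K$ and $G>0$ on the plateau, we have $h/(\pi\bI)\ge\xi^{*\prime}/(K-\xi^*)$. Then \eqref{eq:P} gives
\[
P\ \ge\ \frac{\xi^*(s)-\xi^*(S_-)}{K-\xi^*(S_-)}\ >\ 0,
\]
and this bound depends neither on $\ub$ nor on $\uI$.

\section{Concluding remarks}\label{sec:end}

Under (A1)--(A4), a deterministic lockdown rule can turn the vanishing noise of a large population into uncertainty of order one. From a critical state, the evaluation of the rule has to average over the law that we have identified, because no deterministic equilibrium path exists.

Several cases remain open. For $\uI>0$ we do not treat $S_0\ge S_+$, which may include the beginning of an outbreak. Nor do we identify the limit when mobility remains interior during the lockdown. In particular, we make no claim about the scenarios with a $3\%$ trigger simulated by FFFG. Finally, the proof gives no rate of convergence in $N$.

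\appendix

\section{Proofs}\label{app}

Along an orbit of \eqref{eq:ode} with $I\le\bI$ and $0<\xi\le K$ we write
\[
p=I\xi,\quad b=b(p),\quad e=e(p),\quad\ell=bI,\quad\nu=\pi-bS,\quad g=G/\xi .
\]
Differentiation gives
\begin{equation}\label{eq:der}
\dot I=-\nu I,\quad\dot p=(g-\nu)p,\quad\dot\nu=bS[\ell+e(g-\nu)],\quad\dot g=\ell(g-\nu)+g(\rho-g).
\end{equation}
We have $g\le H(p)/\xi\le b(0)I$. By (A2), $pb(p)=\int_0^p(1-e)b>(1-e(p))H(p)$. With (A4) this yields
\begin{equation}\label{eq:ineq}
\ell\le\pi/6,\qquad g\le\pi/6,\qquad(1-e)g<\ell\ \text{ whenever }g\ge0 .
\end{equation}
Since $G(I,0)<0<G(I,K)$, the strip $0<\xi<K$ is invariant backward in time, and quiet orbits lie inside it. For local arguments at the boundary, we extend $b$ and its primitive $H$ smoothly beyond $[0,K\bI]$.

If a graph $\xi=U(S,I)$ is invariant under \eqref{eq:ode}, we put $\theta=-IU_I/U$ and $\sigma=-SU_S/U$. Invariance means that
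\begin{equation}\label{eq:pde}
g=\theta\nu+\sigma\ell .
\end{equation}
Suppose that $(S,I)$ moves with an arbitrary transmission rate $\beta$. Then \eqref{eq:pde} gives
\begin{equation}\label{eq:chain}
\frac{d}{dt}U(S,I)=G+\Big(\frac\beta b-1\Big)(G-\pi\theta U),\qquad G=G(I,U),\quad b=b(IU).
\end{equation}

\begin{Lemma}\label{lem:quiet}
The quiet orbits are indexed by $\alpha=\lim_{t\to\infty}S_t\in(0,S_h)$, which depends continuously on the starting point. Near any one of them, those with nearby indices lie on an invariant $C^2$ graph with $0<\theta<3/4$ and $\sigma>0$, and $\partial I/\partial\alpha<0$ at fixed $S$.

There is $S_-\in(S_h,S_K)$ such that a quiet orbit starts over $(s,\bI)$ if and only if $s\le S_-$. That orbit is unique. At its starting point $\nu>0$ if $s<S_-$, while $\nu=0$ and $g>0$ if $s=S_-$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the end of the epidemic.} Since $\dot S+\dot I=-\pi I$, a quiet orbit has $\int I<\infty$. Hence $I\to0$ and $S\to\alpha>0$. Boundedness of $\xi$ gives $K-\xi_t=\int_t^\infty e^{-\rho(u-t)}H(p_u)\,du\to0$. If $S\ge S_h$ forever, then $\frac d{dt}\ln I\ge-CI$, which is incompatible with $I\to0$. So $\alpha<S_h$.

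Once $S$ is bounded below $S_h$, prevalence decays at a uniform exponential rate. Hence $\alpha$ is continuous on the set of starting points of quiet orbits, and this set is closed in $\{S,I>0\}$. For the same reason, a quiet orbit that starts with $(S,I)$ near $(\alpha,0)$ stays near the rest point $(\alpha,0,K)$.

At this rest point the eigenvalues are $0$, $b(0)\alpha-\pi<0$ and $\rho$, the last in the direction of $\xi$. We use the center-stable manifold theorem \citep{Kelley}. For a smooth field, it provides a locally invariant $C^3$ manifold, tangent to the eigenspaces with nonpositive eigenvalues, which contains every forward orbit that stays near the rest point. Here it is a graph $U$ with $U(S,0)=K$.

On this graph $dI/dS=\pi/(bS)-1>0$ is a regular equation. So there is one quiet orbit for each $\alpha$, and $\partial I/\partial\alpha<0$. Differentiating the invariance equation in $I$ at $I=0$ gives
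\[
U_I(S,0)=-\frac{Kb(0)}{\rho+\pi-b(0)S}.
\]
Thus $\theta$ and $\sigma$ are positive and small when $I>0$ is small.

\emph{Step 2: the surface does not fold.} Carry the surface backward along an orbit as long as $I\le\bI$, and let a prime denote the derivative in reversed time. While the surface is locally a graph, differentiating \eqref{eq:pde} in $\ln I$ and $\ln S$ gives
\begin{align*}
\theta'&=\ell(1-\theta-\sigma)+(g-\rho)\theta-e(1-\theta)(\pi\theta-g),\\
\sigma'&=(\pi\theta-g)(1+e\sigma)+(g-\rho)\sigma .
\end{align*}
We claim that $(\theta,\sigma)$ never leaves the region
\[
\theta>0,\qquad\sigma>0,\qquad Q:=\theta+\tfrac13\big((1-\sigma)^+\big)^2<\tfrac34 .
\]
Consider a first contact with its boundary. If $\theta=0$, then $g=\sigma\ell\ge0$, and $\theta'=\ell-(1-e)g>0$ by \eqref{eq:ineq}. If $\sigma=0<\theta$, then $g=\theta\nu$ and $\sigma'=\theta bS>0$.

If $Q=3/4$, then $5/12\le\theta\le3/4$, so $\pi\theta(1-\theta)>\pi/6\ge g^+$. By \eqref{eq:ineq} we also have $g-\ell\le eg^+$. Therefore
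\[
\theta'\le\ell(1-\sigma)-\rho\theta+e\,[g^+-\pi\theta(1-\theta)]\le\ell(1-\sigma)-\rho\theta .
\]
This gives $Q'<0$ when $\sigma\ge1$. When $\sigma<1$ we use $\sigma'\ge\pi\theta-g(1-\sigma)-\rho\sigma\ge\pi/4-\rho\sigma$, and obtain
\[
Q'\le(1-\sigma)(\ell-\pi/6)-\rho\big[\theta-\tfrac23\sigma(1-\sigma)\big]<0 .
\]
Each case contradicts first contact, which proves the claim.

So $\theta$ is bounded, and $\sigma$ is locally bounded by \eqref{eq:pde}. The tangent plane therefore never becomes vertical. The derivative $\partial I/\partial\alpha$ solves a scalar homogeneous linear equation in $S$, and so stays negative.

If $\nu=0$, then $g=\sigma\ell>0$, and $\dot\nu>0$ by \eqref{eq:der}. Every critical point of $I$ on a quiet orbit is thus a strict maximum, and there is at most one.

\emph{Step 3: the trigger.} Let $\mathcal A$ be the open set of indices whose backward orbit meets $I=\bI$ with $\nu>0$, and let $s(\alpha)<S_K$ be the value of $S$ there. We have $dI/d\ln S=\pi/b-S\ge S_h-S$. Hence all small $\alpha$ belong to $\mathcal A$, and $s(\alpha)\to0$ as $\alpha\to0$.

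On a component of $\mathcal A$, $s(\alpha)$ increases because $\partial I/\partial\alpha<0$. The value of $\xi$ at the meeting point decreases because $\sigma>0$. So $\nu$ decreases at the meeting point as well.

At a positive endpoint of the component, the meeting points converge monotonically. By Step 1, their limit starts the quiet orbit whose index is that endpoint. The endpoint is then below $S_h$, and $\nu=0$ at the limit, since the endpoint is not in $\mathcal A$. As $\nu$ is decreasing, this cannot happen at a left endpoint. Hence $\mathcal A=(0,\alpha_*)$, and the orbit $\alpha_*$ is tangent to the trigger at $S_-:=\lim_{\alpha\uparrow\alpha_*}s(\alpha)$.

If an orbit $\alpha$ is tangent to the trigger, those with slightly smaller indices cross it, and they do so transversally by Step 2. This forces $\alpha=\alpha_*$. Finally, $S_h<S_-<S_K$ because $0<\xi<K$.
\end{proof}

\begin{Lemma}\label{lem:W}
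Let $\uI=0$, and let $F(S,I)$ be given by \eqref{eq:W} for the lockdown path from $(S,I)$, so that $W=F(\cdot,\bI)$.
\begin{itemize}
\item[(a)] For $s<\bar S$ we have $W'(s)\le0$ and $G(\bI,W(s))>-b(\bI W(s))\,\bI sW'(s)$.
\item[(b)] On a quiet orbit, and in a random equilibrium, $\xi\le F(S,I)$. The inequality is strict at any stopping time at which the regime is free.
\end{itemize}
\end{Lemma}

\begin{proof}
We have $F=K\int_0^\infty\rho e^{-\rho t-\ub\Lambda_t}dt$, where cumulative prevalence solves
\[
\dot\Lambda=I+S(1-e^{-\ub\Lambda})-\pi\Lambda,\qquad\Lambda_0=0 .
\]
So $\Lambda$ is nondecreasing in $I$ and in $S$. The derivative $z=\partial_S\Lambda$ satisfies $\dot z=1-\pi z-e^{-\ub\Lambda}(1-\ub Sz)$. Since $\ub S<\pi$, it stays below $1/\pi$. Hence $F_I\le0$ and $0\le-SF_S\le F$. Insert this in the transport equation
\[
-\ub SIF_S+(\ub S-\pi)IF_I=\ub IF-\rho(K-F).
\]
With $b=b(\bI W)>\ub$ we get $\rho(K-W)\le\ub\bI(W+sW')\le b\bI(W+sW')$. Since $H(\bI W)>b\bI W$, (a) follows.

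For (b), let $\chi=H_L(p)/p$, extended by continuity to $p=0$. Condition (ii) of Definition~\ref{def} gives
\[
\xi_t=K\,\E\Big[\int_t^\infty\rho\exp\Big(-\rho(u-t)-\int_t^u\chi I\Big)du\ \Big|\ \F_t\Big].
\]
Here $\chi\ge\beta\ge\ub$, and the last inequality is strict in the free regime. Comparison in the equation for $\Lambda$, started from $(S_t,I_t)$, gives $\int_t^uI\ge\Lambda_{u-t}$. This proves (b), the strict inequality coming from the right-continuity of $L$.
\end{proof}

When $\uI=0$, it follows that $W(S_-)>\xi^*(S_-)$, that $B=\xi^*$ on $[S_-,S_+]$, and that $B=W<\xi^*$ beyond $S_+$.

\begin{Lemma}\label{lem:land}
For $s\in[S_-,\bar S)$ we have $G(\bI,B(s))>0$, and prevalence is strictly increasing on the whole orbit that leads to $(s,\bI,B(s))$. Before that point, and at fixed $S$, $\partial I/\partial s>0$ and $\partial p/\partial s>0$, with one-sided derivatives at $S_\pm$. On each interval where $B$ is smooth, these orbits thus locally form a smooth graph with $\theta<1$.
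\end{Lemma}

\begin{proof}
At the endpoint $\nu\le0$ and $g>0$. If $B=\xi^*$, this follows from Lemma~\ref{lem:quiet}, since $G$ increases in $\xi$. If $B=W$, it follows from Lemma~\ref{lem:W}(a).

Go backward in time. As long as $g>\nu$ we have $\dot\nu>0$ by \eqref{eq:der}, and hence $\nu<0$. At a first point where $g=\nu<0$, \eqref{eq:der} would give $\frac d{dt}(g-\nu)=g(\rho-g)-bS\ell<0$. This is impossible, because $g-\nu>0$ just afterwards. So $\nu<0$ throughout.

Take $y=\ln S$ as the independent variable and put $q=\ln p$. Then
\[
\frac{dI}{dy}=\frac\pi{b(p)}-S,\qquad\frac{dq}{dy}=\frac{\nu-g}{\ell}=\frac{\pi-Sb(p)-\rho}{b(p)I}+\frac{\rho K-H(p)}{p\,b(p)} .
\]
The off-diagonal entries of the Jacobian in $(I,q)$ are $\pi e/b$ and $(\rho-\nu)/(bI^2)$, and both are positive. At $y=\ln s$, the derivative of $(I,q)$ in $\ln s$ at fixed $y$ is
\[
\Big(-\frac\nu b,\ \ \frac{sB'(s)}{B(s)}+\frac{g-\nu}\ell\Big).
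\]
The first entry is nonnegative. The second is positive, by $\xi^{*\prime}>0$ or by Lemma~\ref{lem:W}(a). Both are therefore positive for $y>\ln s$. Finally, $1-\theta=I\,\partial_sq/\partial_sI>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:U}]
Let $\mathcal M\subset\Omega\times[0,K]$ be the set of points whose orbit is quiet or lands. The quiet points form a relatively closed set. On a landing orbit $I$ increases and $\dot S\le-\pi I$, so landing times are locally bounded. Hence the landing points also form a relatively closed set, on which $s$ is continuous. The two sets meet only in the orbit that lands at $S_-$.

Away from the orbits that land at $S_-$ and $S_+$, Lemmas~\ref{lem:quiet} and~\ref{lem:land} show that $\mathcal M$ is locally a $C^2$ graph over an open set. Along the orbit that lands at $S_-$, the quiet orbits with $\alpha\ge\alpha_*$ cover the side of lower $I$, and the landing orbits cover the side of higher $I$. The orbits with $\alpha<\alpha_*$ are not quiet there. Along the orbit that lands at $S_+$, if any, the two sides are covered by $s\le S_+$ and $s\ge S_+$. So $\mathcal M$ is everywhere locally a Lipschitz graph.

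The projection $\mathcal M\to\Omega$ is thus a proper local homeomorphism, hence a covering. The landing orbits form a connected set, and so do the remaining quiet points. The closure of the latter contains the orbit that lands at $S_-$, so $\mathcal M$ is connected. Since $\Omega$ is simply connected, the covering has one sheet. This defines $U$.

As $(S,I)\to(s,\bI)$ with $0<s<\bar S$, any limit point of $\mathcal M$ either starts a quiet orbit or ends a landing orbit. In the first case $s\le S_-$, and the value of $\xi$ is determined by Lemma~\ref{lem:quiet}. In the second case $s\ge S_-$ and $\xi=B(s)$. So $U$ extends continuously to $I=\bI$. It is locally Lipschitz away from
\[
\Sigma=[S_-,\bar S)\times\{\bI\}.
\]
Along a path that avoids $\Sigma$, formula \eqref{eq:chain} holds almost everywhere, with $\theta<1$. Indeed, on the two seams the derivative agrees almost everywhere with that of one of the two smooth pieces.

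It remains to prove that
\begin{equation}\label{eq:gap}
W(s)>U(s,\bI)\qquad\text{for }s\le S_- .
\end{equation}
If $\uI=0$, this is Lemma~\ref{lem:W}(b). If $\uI>0$, the lockdown path from $(s,\bI)$ runs through $\{S<S_-\}$, where all orbits in $\mathcal M$ are quiet and $\theta>0$. By \eqref{eq:chain}, $\ub<b$ and $H\ge pb$,
\[
\frac d{dt}U=\frac{\ub}bG+\Big(1-\frac{\ub}b\Big)\pi\theta U>\ub IU-\rho(K-U).
\]
Thus $\frac d{dt}(e^{-\rho t}s_tU)>-\rho Ke^{-\rho t}s_t$, and integration gives \eqref{eq:gap}. Continuity of $W$ follows from that of $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniq}]
Fix a random equilibrium. By (A3), prevalence falls strictly in a lockdown. So $I\le\bI$ at all times, and a lockdown ends exactly when $I$ reaches $\uI$. Between two lockdowns $S$ falls by at least $\bI-\uI$, so their number has a deterministic bound. Admissibility and \eqref{eq:gap} give $W\ge U(\cdot,\bI)$ on $(0,S_0]$.

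Let $V=U(S,I)$ in the free regime. During a lockdown, let $V$ solve $\dot V=\ub IV-\rho(K-V)$, starting from $W(S)$. By \eqref{eq:W}, $V$ stays in $[0,K]$ and is continuous at the exit. We show that $\delta:=\xi-V$ vanishes.

\emph{Step 1: a linear equation.} Let $\tau$ be a stopping time. We work on the event where $\tau<\infty$ and either $L_\tau=1$ or $(S_\tau,I_\tau)\notin\Sigma$. Let $\tau'>\tau$ be the next time at which a lockdown starts or $(S,I)\in\Sigma$. On $[\tau,\tau')$ and in the free regime, \eqref{eq:chain} shows that $\delta$ has drift
\[
G(I,\xi)-G(I,U)-\big[b(I\xi)-b(IU)\big]\,\frac{G(I,U)-\pi\theta U}{b(IU)} .
\]
Since $\theta<1$, the last fraction is at least $-(\rho+\pi)K/b(K\bI)$. Moreover $G_\xi\ge\rho$, and $b$ is decreasing and Lipschitz. The drift is therefore $A\delta$, with $A\ge\rho-CI$ for a constant $C$. In a lockdown the same holds with $A=\rho+\ub I$.

Put $\Theta_t=\exp(-\int_\tau^tA)$. Since $\int I\le1/\pi$, we have $\Theta_t\le e^{C/\pi}e^{-\rho(t-\tau)}$, and $\Theta$ has a limit at $\tau'$. On $[\tau,\tau')$,
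\begin{equation}\label{eq:mart}
\Theta_t\delta_t=\delta_\tau+\int_\tau^t\Theta\,dX .
\end{equation}
This persists at $t=\tau'<\infty$ if $\delta_{\tau'}$ is replaced by $\xi_{\tau'}-U(S_{\tau'},\bI)$, because both sides then have the same jump. The stopped integral is bounded, so it is a martingale, and
\begin{equation}\label{eq:rep}
\delta_\tau=\E\Big[\Theta_{\tau'}\big(\xi_{\tau'}-U(S_{\tau'},\bI)\big)\mathbf 1_{\tau'<\infty}\ \Big|\ \F_\tau\Big].
\end{equation}

\emph{Step 2: $\delta\ge0$.} Suppose that $L_t=0$ and $(S_t,I_t)\in\Sigma$. As $L$ and $\xi$ are right-continuous and $I$ cannot rise, $S_tb(\bI\xi_t)\le\pi$. Hence
\begin{equation}\label{eq:free}
\xi_t\ge\xi^*(S_t)\ge U(S_t,\bI).
\end{equation}
If instead a lockdown starts at $t$, then $\xi_t-U(S_t,\bI)\ge\xi_t-W(S_t)=\delta_t$.

By \eqref{eq:rep}, if $\delta\ge0$ at the start of lockdown $n+1$ whenever that lockdown occurs, then the same is true of lockdown $n$. The hypothesis is vacuous for large $n$. So $\delta\ge0$ at the start of every lockdown. By \eqref{eq:rep}, \eqref{eq:free} and right-continuity, $\delta\ge0$ at all times.

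\emph{Step 3: $\delta\le0$ below the trigger.} Let $I_\tau<\bI$, and let $\zeta\le\tau'$ be the next time at which $I=\bI$. If $\zeta<\infty$, put $s=S_\zeta$. Prevalence arrives from below in the free regime, so $s\,b(\bI\xi_{\zeta-})\ge\pi$.

If $s<S_+$, then $s\,b(\bI U(s,\bI))\le\pi$ by construction, and hence $\xi_{\zeta-}\le U(s,\bI)$. If $s\ge S_+$, then $\uI=0$, and Lemma~\ref{lem:W}(b) gives $\xi_{\zeta-}\le W(s)=U(s,\bI)$. In both cases $\delta_{\zeta-}\le0$.

Stop \eqref{eq:mart} at $\tau+n$, or earlier if $I$ reaches $\bI-(\bI-I_\tau)/n$. These times increase to $\zeta$ and are strictly smaller than $\zeta$. Bounded convergence gives $\delta_\tau\le0$.

\emph{Step 4: the paths.} We now know that $\xi=U(S,I)$ in the free regime below the trigger. By \eqref{eq:chain} with $\beta=b$, the process then follows an orbit in $\mathcal M$. It reaches the trigger only by landing. If it lands at $s\ge S_+$, a lockdown starts at once. Otherwise \eqref{eq:free} would give $\xi\ge W(s)$, contrary to the strict inequality in Lemma~\ref{lem:W}(b).

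In the free regime, an excursion below the trigger must start along a quiet orbit, since $I$ increases on landing orbits. By Lemma~\ref{lem:quiet}, it cannot start at $S>S_-$. On the other hand, no point $(s,\bI)$ with $s<S_-$ is ever reached, since $\delta\ge0$ makes $\dot I<0$ near it.

After landing at $s<S_+$, prevalence therefore stays at $\bI$ until a lockdown starts or $S=S_-$. In the latter case it leaves along the quiet orbit. On the plateau $\dot I=0$, so $\xi=\xi^*(S)$ and $\dot S=-\pi\bI$. Thus $\xi=V$ almost everywhere, and everywhere by right-continuity.

\emph{Step 5: the hazard rate.} If there is no first landing, or if it occurs at $s\ge S_+$, the path is already determined. Otherwise, let $J_t$ count the lockdowns started by time $t$, and let $\mathcal P$ be the set of times spent on a plateau. Since $\xi=V$,
\[
X_t-X_0=\int_0^t(W-\xi^*)(S_u)\,dJ_u-\int_0^t\mathbf 1_{\mathcal P}(u)\big[G(\bI,\xi^*(S_u))+\pi\bI\xi^{*\prime}(S_u)\big]du .
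\]
Both integrals are carried by times at which $S\in[S_-,s]$. There $W-\xi^*$ is continuous and bounded away from zero. Integrating its reciprocal, which is predictable, against $X$ shows that $J_t-\int_0^t\mathbf 1_{\mathcal P}h(S_u)\,du$ is a martingale.

The compensator is continuous and landing times are predictable, so no lockdown starts at the instant of a landing. Given the past at a landing at $s'$, let $f(u)$ be the probability that no lockdown starts within a time $u\le(s'-S_-)/(\pi\bI)$. Optional stopping gives $f(u)=1-\int_0^uf(r)h(s'-\pi\bI r)\,dr$. This is the law in Definition~\ref{def:pl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We omit the index of the sequence and put $d_t=(1-\rho\Delta)^{t/\Delta}$.

\emph{Step 1: payoffs.} Under any profile, let $\iota$ and $\iota_D$ be an agent's expected discounted times in the states $I$ and $D$. Summing the transition equations gives
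\[
(\rho+\pi-\rho\pi\Delta)\iota=\mathbf 1_{k_0=I}+(1-\rho\Delta)\,\E\sum_t\Delta d_t\mathbf 1_{k_t=S}\beta_tI_t,\qquad\rho\iota_D=(1-\rho\Delta)\pi_D\iota .
\]
Let $y_t=\ln Z_t+\max w_{L_t}(R,\cdot)$, which is bounded. By (A1) and \eqref{eq:lim}, the agent's payoff equals
\begin{equation}\label{eq:pay}
\E\sum_t\Delta d_t\Big[y_t-\mathbf 1_{k_t=S}\big(\hat c_t+K\beta_tI_t\big)\Big]+o(1),
\end{equation}
up to a constant that does not depend on the profile. The error is uniform over agents and profiles. Here $\hat c_t\ge c_{L_t}(\beta_t)$ is the utility lost through the mobility chosen, and equality can be attained.

\emph{Step 2: the average deviation has no influence.} Let $N<\infty$. Let $\beta_t^i$ be the conditional mean rate of a susceptible agent $i$, given the history of statuses, and let $\bar\beta_t$ be its average over the susceptible. Fix a rule $\tilde\beta_t\in\mathcal B_{L_t}$ that depends on the history.

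Suppose that $i$ alone adopts this rule, at least cost. The law of the history up to $t$ then has a density $D_t^i$ with respect to the equilibrium law. In each period in which $i$ is susceptible, this density is multiplied by
\[
\frac{\tilde\beta_t}{\beta^i_t}\quad\text{if $i$ is infected},\qquad\frac{1-\tilde\beta_tI_t\Delta}{1-\beta^i_tI_t\Delta}\quad\text{otherwise.}
\]
The rates are bounded away from zero. On a bounded time interval, $D^i$ is therefore bounded, and the increments of $D^i$ and of $D^i\mathbf 1_{k^i=S}$ have conditional variance $O(\Delta)$. They are conditionally independent across agents.

The average $\frac1N\sum_iD^i_t$ is a martingale. The average $Y_t=\frac1N\sum_iD^i_t\mathbf 1_{k^i_t=S}$ has conditional mean $(1-\tilde\beta_tI_t\Delta)Y_t$ at the next date. Hence, in $L^2$ and uniformly on bounded intervals,
\[
\frac1N\sum_iD_t^i=1+O(N^{-1/2}),\qquad Y_t=\tilde S_t+O(N^{-1/2}),\qquad\tilde S_t:=S_0\prod_{u<t}(1-\tilde\beta_uI_u\Delta).
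\]
At a given history, one agent's mobility changes $y_t$ by $o(1)$. Now average the $N$ equilibrium inequalities, using \eqref{eq:pay}. Dates after $T$ contribute $O(e^{-\rho T})$ under every profile, so the terms in $y$ cancel up to $o(1)$. By Jensen's inequality,
\begin{equation}\label{eq:nash}
\E\sum_t\Delta d_tS_t\big[c_{L_t}(\bar\beta_t)+K\bar\beta_tI_t\big]\le\E\sum_t\Delta d_t\tilde S_t\big[c_{L_t}(\tilde\beta_t)+K\tilde\beta_tI_t\big]+o(1).
\end{equation}
Both sides are computed under the equilibrium law. For $N=\infty$, \eqref{eq:nash} follows directly from \eqref{eq:pay}.

\emph{Step 3: passage to the limit.} The processes $S$ and $I$ have the bounded drifts $-\bar\beta SI$ and $(\bar\beta S-\pi)I$. Their martingale parts have variance $O(t/N)$. So the paths $(S,I,\int\bar\beta)$ are tight, and the sequence of switching dates lies in the compact space $[0,\infty]^{\mathbb N}$. Pass to a subsequence that converges in law, and use a Skorokhod representation.

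The limit satisfies $\dot S=-\beta SI$ and $\dot I=(\beta S-\pi)I$, where $\beta$ is the weak limit of $\bar\beta$. In particular $S,I>0$. At the finite switching dates $I$ equals $\bI$ and $\uI$ in turn, so these dates are uniformly separated. They define a c\`adl\`ag regime $L$ that satisfies Definition~\ref{def}(iii), and the regimes converge to $L$ locally uniformly away from them. Also $\beta_t\in\mathcal B_{L_t}$ almost everywhere. Let $(\F_t)$ be the usual augmentation of the filtration of $(S,I,L)$. Then $\beta=-\dot S/(SI)$ has a progressive version.

For a progressive $\tilde\beta$ with $\tilde\beta_t\in\mathcal B_{L_t}$, define
\[
\mathcal C(\tilde\beta)=\E\int_0^\infty e^{-\rho t}\tilde S_t\big[c_{L_t}(\tilde\beta_t)+K\tilde\beta_tI_t\big]dt,\qquad\tilde S_t=S_0\exp\Big(-\int_0^t\tilde\beta I\Big).
\]
By convexity and Fatou's lemma, the lower limit of the left side of \eqref{eq:nash} is at least $\mathcal C(\beta)$.

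Take first $\tilde\beta_t=a_t^{L_t}$, where each $a^j$ is a $\mathcal B_j$-valued process with finitely many deterministic steps. On each step, let its value be a continuous function of $(S,I,\int L)$ at finitely many strictly earlier dates. Such a rule is available in the games once $\Delta$ is small, and the right side of \eqref{eq:nash} converges to $\mathcal C(\tilde\beta)$. These rules are dense among the progressive ones in $L^1(e^{-\rho t}dt\otimes\mathbb P)$, and $\mathcal C$ is continuous in that norm. So $\beta$ minimizes $\mathcal C$.

\emph{Step 4: verification.} Put $\lambda=b(0)$. The equation
\[
\xi_t=\E\Big[\int_t^\infty e^{-(\rho+\lambda)(u-t)}\big(\rho K+\lambda\xi_u-H_{L_u}(I_u\xi_u)\big)du\ \Big|\ \F_t\Big]
\]
has a c\`adl\`ag solution with values in $[0,K]$. Indeed, its right side preserves this range and is a contraction with constant $\lambda/(\rho+\lambda)$ in the supremum norm. The solution satisfies Definition~\ref{def}(ii). Integration by parts applied to $e^{-\rho t}\tilde S_t(K-\xi_t)$ gives
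\[
\mathcal C(\tilde\beta)=S_0\,\E(K-\xi_0)+\E\int_0^\infty e^{-\rho t}\tilde S_t\big[c_{L_t}(\tilde\beta_t)+\tilde\beta_tI_t\xi_t-H_{L_t}(I_t\xi_t)\big]dt .
\]
The bracket is nonnegative, and it vanishes only at $\tilde\beta=b_L(I\xi)$. Hence $\beta=b_L(I\xi)$ almost everywhere, and the limit is a random equilibrium. By Theorem~\ref{th:uniq}, all subsequences have the same limit.
\end{proof}

\section{Computations for the calibrated model}\label{app:num}

With the parameters of FFFG, and coefficients rounded to four decimals,
\[
b(p)=\Big(\frac1{2.8562+p}-0.2458\Big)^++\Big(\frac1{2.0911+p}-0.3760\Big)^+ .
\]
Thus $0.2065<b(0)<0.2066$, $|b'|\le0.352$ and $0.348<S_h<0.3485$.

\begin{proof}[Proof of Proposition~\ref{pr:daily}]
Suppose that there is such an equilibrium. Put $d=1-\rho$, $K_t=v(t,R)-v(t,I)$ and $\xi_t=v(t,S)-v(t,I)\in[0,K_t]$. The Bellman equations give
\begin{equation}\label{eq:K}
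v(t,R)=\sum_{u\ge t}d^{u-t}(\omega_u+\ln Z_u),\qquad K_t=\kappa_t+d\pi_Dv(t+1,R)+d(1-\pi)K_{t+1}.
\end{equation}
Here $\pi_D=0.00052$, and $Z=1-\exp(-7.741615\,a)$, where $a$ is aggregate production mobility. To four decimals, $(\omega,\kappa)$ is $(0.2781,0.3691)$ before the rise in costs and $(0.2111,0.3583)$ afterwards. Hence $v(t,R)\le940$ and $K_t\le11.9$. At least $99.2\%$ of the agents are always alive. Before the rise, the transmission rate is $b(dI_t\xi_{t+1})$.

\emph{(A) Suppose that costs rise on day $T$.} Prevalence grows by a factor of less than $1.135$ per day, so $I_{T-1}>0.044$ and $I_T<0.057$. Each rise in $I$ is at most $1-S_h<0.652$ times the corresponding fall in $S$. So $S_{T-1}<0.933$.

From day $T$ on, the transmission rate is at most $0.0203$, and $I$ falls by at least $5.16\%$ per day. A susceptible agent who imitates the recovered is then infected with probability below $0.0225$. Hence $K_T-\xi_T\le0.27$.

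Production mobility is $0.3084$ for the infected and $0.4406$ for the recovered. For the susceptible it is $(0.35754+0.04597p)^{-1}-2.3563$, with $p\le11.9I_t$. So $a\ge0.21$ and $\ln Z\ge-0.22$ during the first $100$ days, and $a\ge0.435$ and $\ln Z\ge-0.0351$ afterwards. By \eqref{eq:K}, $v(t,R)\ge575$ for $t\ge T$, and $K_T\ge9.09$. Thus $d\xi_T\ge8.8$.

The map $I\mapsto I(1-\pi+0.933\,b(8.8I))$ increases on $[0,0.05]$, and $0.933\,b(0.44)<0.0716<\pi$. It follows that $I_T<0.05$, a contradiction.

\emph{(B) Suppose that $I_t\le0.05$ for all $t$.} Since $\sum I_t\le1/\pi$, there are at most $695$ days with $I_t>0.02$. On those days $a\ge0.41$ and $\ln Z\ge-0.043$. On the others $a\ge0.69$ and $\ln Z\ge-0.005$. By \eqref{eq:K}, $v(t,R)\ge895$ and $K_t\ge11.5$.

Let $x_t=(S_t-S_h)^+$. On the days with $x_t>0$, the sum of the $I_t$ is at most $(1-S_h)/\pi<9.07$, and
\[
\ln\frac{I_{t+1}}{I_t}\ge\ln\big(1+b(0)x_t\big)+\ln(1-4.19I_t)\ge0.192\,x_t-4.74\,I_t .
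\]
As $\ln(0.05/I_0)<14.92$, summation gives $\sum x_t\le302$. The Bellman equation of the susceptible gives
\[
S_t(K_t-\xi_t)\ge11.5\sum_{u\ge t}d^{u+1-t}(S_u-S_{u+1})\ge11.5\Big(x_t-\rho\sum_ux_u\Big).
\]
Hence $\xi_t\le0.4+5.04/S_t\le6.4$ whenever $S_t\ge0.84$. As long as $S_{t+1}\ge0.84$, we thus have
\[
\frac{I_{t+1}-I_t}{S_t-S_{t+1}}\ge1-\frac\pi{0.84\,b(6.4I_t)} .
\]
On the five intervals $(0,0.01],\dots,(0.04,0.05]$, the right side is at least $0.53$, $0.47$, $0.40$, $0.31$ and $0.20$. Let $\Psi$ be the convex piecewise linear function with $\Psi(0)=0$ whose slopes are the reciprocals of these numbers. Then $\Psi(I_{t+1})-\Psi(I_t)\ge S_t-S_{t+1}$, and $\Psi(0.05)<0.148$.

The share $S$ eventually falls below $0.84$, since $\sum x_t<\infty$, and it falls by at most $0.0104$ per day. On the last day with $S_t\ge0.84$ we therefore have $\Psi(I_t)>0.149$. This contradicts $I_t\le0.05$.
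\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cal}]
With equal lockdown costs for all classes, the cost of illness in the lockdown would be $0.355<\kappa$. So (A1) can be met by raising the costs of the infected. For $p\le K\bI\le0.5355$, both mobilities of the susceptible lie in $(0.04,1)$, and (A2) follows from Section~\ref{sec:limits}. We have $\ub<3\cdot10^{-5}$, which gives (A3), and $R_0\bI<0.13$, which gives (A4).

Next, $W(1)\ge K\big(1-\ub\bI/(\pi-\ub)\big)>11.89$. Hence $b(\bI W(1))<b(0.475)<0.069<\pi$, so $S_+>1$.

It remains to exclude a quiet orbit from the initial state. On such an orbit, put $x=(S-S_h)^+$. While $x>0$ we have $\frac d{dt}\ln I\ge b(0)x-4.19I$, so $\int x\le302$ as in (B). Since $H\ge pb$,
\[
S_t(K-\xi_t)\ge K\int_t^\infty e^{-\rho(u-t)}(-\dot S_u)\,du\ge K\Big(x_t-\rho\int x\Big).
\]
Hence $\xi\le6.4$ while $S\ge0.84$, and $\frac d{dt}\Psi(I)\ge-\dot S$ during that time. When $S$ reaches $0.84$, this gives $\Psi(I)>\Psi(0.05)$, a contradiction. The orbit therefore lands at some $s\in(S_-,1)\subset(S_-,S_+)$.
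\end{proof}

\end{document}
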